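# A SHORT PROOF OF STRICT CONVEXITY IN THE SHAPE PARAMETER FOR MULTIVARIATE GENERALIZED GAUSSIAN DISTRIBUTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Fitting a multivariate generalized Gaussian distribution by block updates requires a repeated search over its shape parameter. Wang, Zhang, Zhao, and Sun showed that, for fixed location and scatter, the negative log-likelihood is strictly convex in this parameter on the whole positive axis. Their argument combines asymptotic expansions of the digamma and trigamma functions, a digamma inequality, and a downward induction. In this paper, the same theorem is proved in a few lines by observing that the logarithm of the normalizing constant is an increasing convex function of the reciprocal shape parameter. The proof needs only Hölder's inequality, the recurrence of the gamma function, and one numerical comparison. A data-independent lower bound on the curvature in the shape parameter follows as a by-product.

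## I. INTRODUCTION

The multivariate generalized Gaussian distribution (MGGD) [1] extends the Gaussian model by one parameter that controls the weight of the tails. Generalized Gaussian models are used in image denoising [2], signal detection [3], and clustering [4]. The MGGD density at $\mathbf{x}\in\mathbb{R}^p$ is

$$
f(\mathbf{x};\boldsymbol{\mu},\boldsymbol{\Sigma},\beta)=\frac{\beta\,\Gamma(\frac p2)}{2^{\frac{p}{2\beta}}\pi^{\frac p2}\Gamma(\frac{p}{2\beta})\det(\boldsymbol{\Sigma})^{\frac12}}\exp\left[-\frac12\left((\mathbf{x}-\boldsymbol{\mu})^T\boldsymbol{\Sigma}^{-1}(\mathbf{x}-\boldsymbol{\mu})\right)^{\beta}\right], \tag{1}
$$

with location $\boldsymbol{\mu}\in\mathbb{R}^p$, scatter matrix $\boldsymbol{\Sigma}\succ\mathbf{0}$, shape parameter $\beta>0$, and $\Gamma(x)=\int_0^\infty t^{x-1}e^{-t}\,\mathrm{d}t$.

Much of the work on maximum likelihood estimation (MLE) for this model concerns the scatter matrix. In [5], a fixed-point iteration was analyzed for known $\beta<1$. In [6], the problem was studied through geodesic convexity, and in [7], Riemannian averaging was introduced to handle larger $\beta$. The dependence on $\beta$ itself was addressed by Wang, Zhang, Zhao, and Sun [8, Theorem 3], who showed that the negative log-likelihood is strictly convex in $\beta\in(0,+\infty)$ when $\boldsymbol{\mu}$ and $\boldsymbol{\Sigma}$ are held fixed.

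The proof sketched in [8] is the only earlier one known to us. It expresses the second derivative through the digamma function $\psi=\Gamma'/\Gamma$ and the trigamma function $\psi'$. Asymptotic expansions give positivity when $p/(2\beta)$ is large, and an induction in unit steps carries it to all smaller values. The induction step requires the inequality $\psi(x)>\log(x+\frac12)-\frac1x$ from [9], together with the analysis of a further auxiliary function.

In this paper, we prove the full theorem without computing a second derivative and without any expansion or quoted inequality for $\psi$ or $\psi'$. The ingredients are classical. The form of the normalizing constant that we use appears in [1] (see also [4, Eq. (2)]). The log-convexity of $\Gamma$, and the device of comparing slopes after a shift by the recurrence, come from the Bohr–Mollerup theorem as presented by Artin [10]. Our contribution is to notice that these reduce the theorem to the sign of a single number. The convergence statement [8, Proposition 4] is a separate result and is not treated here.

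## II. PROBLEM FORMULATION

Fix samples $\mathbf{x}_1,\ldots,\mathbf{x}_N\in\mathbb{R}^p$ with $N,p\ge1$, and fix any $\boldsymbol{\mu}$ and $\boldsymbol{\Sigma}\succ\mathbf{0}$, for instance the current iterates of an algorithm in [8]. Put $y_i=(\mathbf{x}_i-\boldsymbol{\mu})^T\boldsymbol{\Sigma}^{-1}(\mathbf{x}_i-\boldsymbol{\mu})\ge0$. Up to terms free of $\beta$, the negative log-likelihood is

$$
F(\beta)=-N\left[\log\beta-\frac{p\log2}{2\beta}-\log\Gamma\Big(\frac{p}{2\beta}\Big)\right]+\frac12\sum_{i=1}^Ny_i^\beta ,
$$

which is the function denoted by $F_\beta$ in [8]. Define

$$
h(z)=\log\left(2^z\,\Gamma(1+z)\right)=\log\int_0^\infty(2t)^ze^{-t}\,\mathrm{d}t,\qquad z>-1 .
$$

Applying $z\Gamma(z)=\Gamma(1+z)$ at $z=\frac{p}{2\beta}$ gives

$$
F(\beta)=N\,h\Big(\frac{p}{2\beta}\Big)+\frac12\sum_{i=1}^Ny_i^\beta-N\log\frac p2 . \tag{2}
$$

## III. THE COMPOSITION RULE

We use a standard rule of convex analysis [11, Sec. 3.2.4] in its strict form. *If $g$ is strictly convex on an interval, and $h$ is convex and strictly increasing on an interval containing the range of $g$, then $h\circ g$ is strictly convex.* Indeed, for $a\ne b$ and $0<\lambda<1$,

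$$
h\big(g(\lambda a+(1-\lambda)b)\big)<h\big(\lambda g(a)+(1-\lambda)g(b)\big)\le\lambda h(g(a))+(1-\lambda)h(g(b)).
$$

## IV. STRICT CONVEXITY IN THE SHAPE PARAMETER

In this section, we check that the rule applies to the first term of (2) and deduce the theorem.

**The Normalizing Term.** The function $h$ is smooth because $\Gamma$ is smooth and positive on $(0,+\infty)$.

**Lemma 1.** *The function $h$ is convex and $h'(0)>0$. Hence $h$ is strictly increasing on $[0,+\infty)$.*

*Proof:* Hölder's inequality for the measure $e^{-t}\,\mathrm{d}t$ gives $e^{h(\lambda a+(1-\lambda)b)}\le e^{\lambda h(a)}e^{(1-\lambda)h(b)}$ for $0<\lambda<1$, so $h$ is convex. The recurrence of $\Gamma$ reads

$$
h(z)-h(z-1)=\log(2z),\qquad z>0 .
$$

Differentiating gives $h'(z)-h'(z-1)=1/z$. Summing this over $z=1,\ldots,5$ and then using convexity, we obtain

$$
h'(0)+\left(1+\tfrac12+\tfrac13+\tfrac14+\tfrac15\right)=h'(5)\ge h(5)-h(4)=\log10 .
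$$

The sum in parentheses is $\frac{137}{60}<2.3<\log10$. Thus $h'(0)>0$, and by convexity $h'>0$ on $[0,+\infty)$. ■

**The $\beta$-Subproblem.** The main result is now immediate.

**Theorem 2** (Strict Convexity of $F$ [8, Theorem 3])**.** *For all $N,p\ge1$ and all $y_1,\ldots,y_N\ge0$, the function $F$ is strictly convex on $(0,+\infty)$.*

*Proof:* The map $\beta\mapsto\frac{p}{2\beta}$ is positive and strictly convex. By Lemma 1 and the composition rule, the first term of (2) is strictly convex. Each $y_i^\beta$ is convex in $\beta$, since it equals $e^{\beta\log y_i}$ if $y_i>0$ and vanishes identically if $y_i=0$. ■

The proof of Lemma 1 is written so that it assumes no special value of $\Gamma'$. If one accepts the textbook identity $\Gamma'(1)=-\gamma$ [12, Eq. 6.3.2], where $\gamma=0.577\ldots$ is Euler's constant, then everything after its first sentence can be replaced by

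$$
h'(0)=\log2-\gamma=0.115\ldots>0 . \tag{3}
$$

## V. CURVATURE OF THE SHAPE SUBPROBLEM

In this section, we record two by-products of (2) and (3). Neither is needed for Theorem 2.

**A Curvature Bound.** With $z=\frac{p}{2\beta}$, the chain rule applied to (2) gives

$$
F''(\beta)=\frac{Np}{\beta^3}\left[h'(z)+\frac z2h''(z)\right]+\frac12\sum_{i:\,y_i>0}y_i^\beta(\log y_i)^2 . \tag{4}
$$

**Proposition 3** (Curvature Bound)**.** *For all $y_1,\ldots,y_N\ge0$ and all $\beta>0$,*

$$
F''(\beta)\ge(\log2-\gamma)\,\frac{Np}{\beta^3},
$$

*and no larger constant is valid for all such data and all $\beta>0$. On $(0,1]$, the function $F$ is strongly convex and has exactly one minimizer.*

*Proof:* Since $h$ is convex, the bracket in (4) is at least $h'(0)=\log2-\gamma$. This proves the bound, and hence strong convexity on $(0,1]$. If every $y_i=1$, the sum in (4) vanishes and the bracket tends to $h'(0)$ as $\beta\to+\infty$, so the constant cannot be increased. Finally, $h(0)=0$ and convexity give $h(z)\ge h'(0)z$, so $F(\beta)\to+\infty$ as $\beta\to0^+$. A minimizer on $(0,1]$ therefore exists, and it is unique by Theorem 2. ■

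**The Role of the Constant 2.** Suppose the factor $\frac12$ in the exponent of (1) is replaced by $\frac1c$ with $c>0$. Renormalizing changes $2^{\frac{p}{2\beta}}$ to $c^{\frac{p}{2\beta}}$. Up to a constant, the objective becomes

$$
F_c(\beta)=N\,h_c\Big(\frac{p}{2\beta}\Big)+\frac1c\sum_{i=1}^Ny_i^\beta,\qquad h_c(z)=h(z)+z\log\frac c2 .
$$

**Proposition 4** (Convexity Threshold)**.** *The function $F_c$ is convex on $(0,+\infty)$ for every choice of $y_1,\ldots,y_N\ge0$ if and only if $c\ge e^\gamma=1.781\ldots$.*

*Proof:* The function $h_c$ is convex with $h_c'(0)=\log c-\gamma$. Equation (4) holds for $F_c$ with $h_c$ in place of $h$ and with $\frac1c$ in front of the sum. If $c\ge e^\gamma$, the bracket is nonnegative, so $F_c''\ge0$. If $c<e^\gamma$, take every $y_i=1$. The sum then vanishes and the bracket tends to $\log c-\gamma<0$ as $\beta\to+\infty$, so $F_c''(\beta)<0$ for large $\beta$. ■

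The numerical comparison in Lemma 1 thus reflects a real feature of the model: Theorem 2 is false under the equally common convention $c=1$.

## VI. CONCLUSIONS

In this paper, a short and self-contained proof has been given that the MGGD negative log-likelihood, with location and scatter fixed, is strictly convex in the shape parameter on $(0,+\infty)$. The proof composes an increasing convex function with $p/(2\beta)$. The same representation gives a lower bound on the curvature with the best uniform constant, and it identifies the normalizations of the exponent for which convexity holds for all data.

## VII. REFERENCES

[1] E. Gómez, M. A. Gómez-Villegas, and J. M. Marín, "A multivariate generalization of the power exponential family of distributions," *Communications in Statistics – Theory and Methods*, vol. 27, no. 3, pp. 589–600, 1998.

[2] P. Moulin and J. Liu, "Analysis of multiresolution image denoising schemes using generalized Gaussian and complexity priors," *IEEE Transactions on Information Theory*, vol. 45, no. 3, pp. 909–919, 1999.

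[3] M. N. Desai and R. S. Mangoubi, "Robust Gaussian and non-Gaussian matched subspace detection," *IEEE Transactions on Signal Processing*, vol. 51, no. 12, pp. 3115–3127, 2003.

[4] U. J. Dang, R. P. Browne, and P. D. McNicholas, "Mixtures of multivariate power exponential distributions," arXiv:1506.04137, 2015.

[5] F. Pascal, L. Bombrun, J.-Y. Tourneret, and Y. Berthoumieu, "Parameter estimation for multivariate generalized Gaussian distributions," *IEEE Transactions on Signal Processing*, vol. 61, no. 23, pp. 5960–5971, 2013.

[6] T. Zhang, A. Wiesel, and M. S. Greco, "Multivariate generalized Gaussian distribution: Convexity and graphical models," *IEEE Transactions on Signal Processing*, vol. 61, no. 16, pp. 4141–4148, 2013.

[7] Z. Boukouvalas, S. Said, L. Bombrun, Y. Berthoumieu, and T. Adalı, "A new Riemannian averaged fixed-point algorithm for MGGD parameter estimation," *IEEE Signal Processing Letters*, vol. 22, no. 12, pp. 2314–2318, 2015.

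[8] B. Wang, H. Zhang, Z. Zhao, and Y. Sun, "Globally convergent algorithms for learning multivariate generalized Gaussian distributions," in *2021 IEEE Statistical Signal Processing Workshop (SSP)*, 2021, doi: 10.1109/SSP49050.2021.9513857.

[9] N. Elezović, C. Giordano, and J. Pečarić, "The best bounds in Gautschi's inequality," *Mathematical Inequalities & Applications*, vol. 3, no. 2, pp. 239–252, 2000.

[10] E. Artin, *The Gamma Function*. Holt, Rinehart and Winston, 1964.

[11] S. Boyd and L. Vandenberghe, *Convex Optimization*. Cambridge University Press, 2004.

[12] M. Abramowitz and I. A. Stegun, *Handbook of Mathematical Functions with Formulas, Graphs, and Mathematical Tables*. Dover, 1972.
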